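# Locating Intervention Targets without Invertible Mixing: A Sharp Exponential Bound on the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many environments are needed to locate unknown intervention targets in nonlinear causal models with latent confounders. The LIT algorithm of Yang, Salehkaleybar and Kiyavash (2024) uses $k+1$ random environments for $k$ changing noises, but assumes that these noises are functions of the observed variables. We show that this assumption can be removed, and that the price is exponential. Suppose each changing noise has $s$ states, and require only that the laws of the observed variables given the $s^k$ joint states be linearly independent. With $s^k+k(s-1)+4$ environments, one can decide whether any noise is independent of any observed variable given other observed variables. When all targets are observed, this yields exactly the candidate set that LIT obtains from the true noises. With at most $s^k$ environments, every procedure that never misses a target must return all variables in some model where that candidate set contains only the $k$ targets. For Gaussian noises with changing variances, no finite number of environments suffices, even for two targets.

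## 1 Introduction

When a system is measured under several conditions, a basic task is to find the variables on which the conditions act. A drug may act on unknown proteins, and a fault may arise in an unknown service. Latent confounders make this hard. They can make every conditional distribution of a variable change although its mechanism is untouched, so invariance tests return only a superset of the targets (Jaber et al., 2020; Varici et al., 2022).

Yang et al. (2024) obtain a smaller superset with their LIT algorithm. It recovers the $k$ noises whose distributions change, using $k+1$ random environments, and then tests them for conditional independence (CI) against the observed variables. Under confounding, the recovery rests on their Assumption 1(b), which makes the changing noises functions of the observed variables. This is restrictive. They show that in linear non-Gaussian models it forbids any target from having a latent parent. They leave stronger results for nonlinear models with latent variables as future work.

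In this paper we find how far their guarantee extends without that assumption. In place of the values of the noises, we recover *hybrid environments*, in which each noise takes its distribution from a different observed environment. Our contributions, for noises with $s$ states, are as follows.

- For the recovery phase, $s^k+k(s-1)+4$ environments identify all hybrid environments, with no restriction on the form of the mechanisms or on the confounding beyond a linear independence condition. Four fewer environments do not suffice (Theorem 1).
- For the matching phase, the hybrid environments give a superset of the targets. It equals the output of LIT whenever no latent variable is a target (Theorem 2).
- With $s^k$ environments, no procedure of any kind can match LIT (Theorem 3). No finite number suffices for Gaussian noises (Corollary 1), and even strong interventions can stay hidden in exponentially many environments (Proposition 3).

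For ten binary noises, the required number of environments thus rises from 11 to between 1025 and 1038. All results concern population distributions. Proofs are in Appendix A.

## 2 Preliminaries

We write $[D]=\{1,\dots,D\}$. "Almost every" refers to Lebesgue measure.

**Structural causal models.** A *model* has a directed acyclic graph $G$ whose vertices are $n$ observed variables $\mathbf O$, changing noises $\mathbf N=(N_1,\dots,N_k)$, and invariant sources. The invariant sources are the remaining noises and latent confounders. All unobserved vertices are mutually independent roots. Each observed variable is a measurable function of its parents.

An observed variable is a *target* if it is the only child of some $N_i$, and $\mathbf T_{\mathbf O}$ denotes the set of these variables. A changing noise with several children is a latent target. This is the form of the augmented graph of Yang et al. (2024).

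**Random environments.** Each $N_i$ takes values in $\mathbb Z_s$, where $s\ge2$ is known. A target may also have a private invariant source, so its total noise can be continuous, such as a Gaussian mixture with changing weights.

In environment $d\in[D]$, the noise $N_i$ has law $\theta_{d,i}$, and nothing else depends on $d$. The $\theta_{d,i}$ are drawn independently from a density $\pi$ on the probability simplex. For $s=2$ this is an exponential family of order one with random parameters, as in Yang et al. (2024). We regard $\theta=(\theta_{d,i})$ as separate from the model.

**The candidate set.** Let $\mathbf I_X$ be the set of changing noises that are ancestors of $X$. Let $\mathbf K_G$ be the set of $X\in\mathbf O$ for which some $N_i$ satisfies both of the following:

1. no subset of $\mathbf O\setminus\{X\}$ d-separates $N_i$ from $X$;
2. $\mathbf I_X\subseteq\mathbf I_Y$ for every $Y\in\mathbf O$ with $N_i\in\mathbf I_Y$.

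A target satisfies both with its own noise, so $\mathbf T_{\mathbf O}\subseteq\mathbf K_G$. Without latent targets, condition 1 says that an inducing path joins $N_i$ and $X$ (Richardson and Spirtes, 2002). Condition 2 then says that $X$ and the child of $N_i$ have the same set $\mathbf I$. By Theorem 2 of Yang et al. (2024), $\mathbf K_G$ is in that case exactly the output of LIT.

## 3 Methodology

### 3.1 Problem definition

Let $\Lambda_a$ be the law of $\mathbf O$ given $\mathbf N=a$. It is the same in every environment. We replace invertibility by the following condition.

**Assumption 1 (completeness).** The $s^k$ measures $\Lambda_a$ are linearly independent.

**Proposition 1.** *A model is complete in each of the following cases.*

*(a) $\mathbf N$ is a function of $\mathbf O$.*

*(b) Each $N_i$ has a single child $X_i$, these children are distinct, and $X_i=f_i+h_i(N_i)$. Here $h_i:\mathbb Z_s\to\mathbb R$ is injective and $f_i$ is any function of the other parents of $X_i$, observed or latent.*

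Part (a) shows that completeness is weaker than Assumption 1(b) of Yang et al. (2024). Part (b) shows that it is automatic for additive interventions, however the system is confounded. We keep their faithfulness condition.

**Assumption 2 (T-faithfulness).** For every $N_i$, every $X\in\mathbf O$ and every set $\mathbf Z$ of other observed variables and changing noises, in each environment, $N_i\perp\!\!\!\perp X\mid\mathbf Z$ holds if and only if $\mathbf Z$ d-separates $N_i$ from $X$.

A model is *admissible* if it is complete and is T-faithful for almost every $\theta$. A *procedure* is a measurable, possibly randomized, map from the laws $P_1,\dots,P_D$ of $\mathbf O$ to a set $\mathbf K\subseteq\mathbf O$. It is not told $k$. It is *$\alpha$-sound* if, for every admissible model, $\mathbf T_{\mathbf O}\subseteq\mathbf K$ with probability at least $1-\alpha$ over $\theta$ and its own randomness. We ask how large $D$ must be for a sound procedure to do as well as $\mathbf K_G$.

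### 3.2 Recovery phase

Throughout, put
$$R=s^k,\qquad m=k(s-1).$$
Let $H$ be the $m$-dimensional affine space of tuples $p=(p_1,\dots,p_k)$, where each $p_i\in\mathbb R^s$ has coordinate sum one. Put $v(p)=p_1\otimes\cdots\otimes p_k\in E=(\mathbb R^s)^{\otimes k}$. Extending $a\mapsto\Lambda_a$ linearly to $E$, we have $P_d=\Lambda v(\theta_d)$.

For $\mathbf d\in[D]^k$, let $\theta_{\mathbf d}=(\theta_{d_1,1},\dots,\theta_{d_k,k})$. The *hybrid law* $P_{\mathbf d}=\Lambda v(\theta_{\mathbf d})$ is the law of $\mathbf O$ when $N_i$ is distributed as in environment $d_i$.

Let $M(\theta)$ be the $R\times D$ matrix with columns $v(\theta_d)$. Completeness says that $\Lambda$ is injective, so the data reveal
$$\mathcal R=\Big\{c\in\mathbb R^D:\sum_dc_dP_d=0\Big\}=\ker M(\theta).$$
We choose any $\theta'\in H^D$ with $\ker M(\theta')=\mathcal R$ and set
$$Q_{\mathbf d}=\sum_d c_dP_d,\qquad\text{where } c \text{ solves } M(\theta')c=v(\theta'_{\mathbf d}).\tag{1}$$

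**Theorem 1.** *Let $k\ge2$. The following hold for almost every $\theta$, with an exceptional set that does not depend on the model.*

*(a) Let $D\ge s^k+k(s-1)+4$. For every complete model and every choice of $\theta'$, the laws (1) are the hybrid laws, up to a permutation of the $k$ noises.*

*(b) Let $s^k\le D\le s^k+k(s-1)$. Take any complete model in which $\mathbf O$ has finitely many values and every $\Lambda_a$ is strictly positive. Some other complete model with $k$ noises, with suitable noise laws, has the same $P_1,\dots,P_D$ and has different hybrid laws under every permutation of the noises.*

The product distributions form a Segre variety. The data give $D$ of its points up to an unknown linear map, and part (a) says that these points determine the variety. The first $s^k$ points only fix a basis. After that, about one point per dimension of the variety is enough.

**Example 1.** For two binary noises, the product distributions form the quadric surface $w_{00}w_{11}=w_{01}w_{10}$. Once enough points determine it, its two families of lines describe the effect of changing one noise at a time.

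### 3.3 Matching phase

Let $P^{i,d}$ be the hybrid law in which $N_i$ is taken from environment $d$ and all other noises from environment 1.

**Proposition 2.** *Suppose $\theta_{1,i},\dots,\theta_{D,i}$ are positive and span $\mathbb R^s$. Let $X\in\mathbf O$ and $\mathbf Z\subseteq\mathbf O\setminus\{X\}$. Then $N_i\perp\!\!\!\perp X\mid\mathbf Z$ in environment 1 if and only if a single kernel is a conditional law of $X$ given $\mathbf Z$ under all of $P^{i,1},\dots,P^{i,D}$.*

These CI statements can therefore be decided without a single sample of the noises.

> **Algorithm 1.**
> 1. Compute $\mathcal R$ and $\rho=D-\dim\mathcal R$.
> 2. If no integer $k\ge0$ satisfies $\rho=s^k$ and $D\ge s^k+k(s-1)+4$, return $\mathbf O$.
> 3. For this $k$, compute the hybrid laws by (1).
> 4. Decide the statements $N_i\perp\!\!\!\perp X\mid\mathbf Z$ by Proposition 2.
> 5. Reading them as d-separations, return the variables that satisfy conditions 1 and 2 of Section 2.

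**Theorem 2.** *Algorithm 1 is $0$-sound for every $D$. On an admissible model with $k$ changing noises, it returns $\mathbf K_G$ almost surely if $D\ge s^k+k(s-1)+4$.*

**Remark 1.** The proof uses Assumption 2 only for $\mathbf Z\subseteq\mathbf O$. Latent targets are allowed. In their presence LIT also conditions on values of the noises, so its output may be smaller than $\mathbf K_G$.

## 4 Lower bounds

Fix $n>k\ge2$. The observed variables are $X_1,\dots,X_k,Y_1,\dots,Y_{n-k}$, all in $\mathbb Z_s$. Let
$$X_i=N_i+L_i \pmod s,$$
where the latent $L_i$ equals $0$ with probability $2/(s+1)$ and each other value with probability $1/(s+1)$. Let $\mathcal F$ be the set of strictly positive conditional probability tables $F(y\mid x,a)$, with $y\in\mathbb Z_s^{n-k}$ and $x,a\in\mathbb Z_s^k$. Using one more latent variable $W$, uniform on $[0,1]$, generate
$$\mathbf Y'\sim F(\cdot\mid\mathbf X,\mathbf X-\mathbf L).$$

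- In the model $\mathcal M_0(F)$, we set $\mathbf Y=\mathbf Y'$. The parents of each $Y_j$ are $\mathbf X$, $\mathbf L$ and $W$.
- The model $\mathcal M_j(F,\delta)$, for $0<\delta<1$, has one further changing noise $N_0$. A private coin sets $Y_j=N_0$ with probability $\delta$, and $Y_j=Y_j'$ otherwise. Nothing else changes.

In $\mathcal M_0(F)$, each $Y_j$ descends from all $k$ noises while $X_i$ descends only from $N_i$. Hence $\mathbf K_G=\mathbf T_{\mathbf O}=\{X_1,\dots,X_k\}$. In $\mathcal M_j(F,\delta)$, the variable $Y_j$ is also a target.

**Theorem 3.** *Let $n>k\ge2$ and $D\le s^k$. For every $\alpha$-sound procedure there is an admissible model $\mathcal M_0(F)$ on which*
$$\mathbb E|\mathbf K|\ge(1-\alpha)n,\qquad\text{although}\qquad|\mathbf K_G|=|\mathbf T_{\mathbf O}|=k.$$

The reason is that $Y_j$ can compute $\mathbf N=\mathbf X-\mathbf L$ from its parents, while the observer cannot. Its fixed mechanism therefore has $s^k$ independent ways to respond to the environment, and these can imitate an intervention. The model in Theorem 3 is chosen before the environments are drawn, so the effect does not come from tuning it to them.

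By Theorems 2 and 3, the least $D$ at which a $0$-sound procedure matches $\mathbf K_G$ on all admissible models with $k\ge2$ noises satisfies
$$s^k+1\;\le\;D\;\le\;s^k+k(s-1)+4.$$
If the procedure is promised that there are at most $k\ge3$ noises, the same construction gives $D>s^{k-1}$.

Now let the noises have densities $Q(u)e^{\lambda q(u)}/Z(\lambda)$, where the law of $q(N_i)$ has infinite support. Let the parameters $\lambda_{d,i}$ be drawn independently from a density on an open interval where $Z$ is finite. Gaussian noises with changing variances are an example.

**Corollary 1.** *Fix any $D\ge2$ and $n\ge3$. Consider the models with such noises that are almost surely T-faithful, and in which each intervention almost surely changes the law of its target given the target's other parents. Suppose a procedure contains $\mathbf T_{\mathbf O}$ with probability at least $1-\alpha$ on each of them. Then on one of them $\mathbb E|\mathbf K|\ge(1-\alpha)n$, although $|\mathbf K_G|=|\mathbf T_{\mathbf O}|=2$.*

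The proof of Theorem 3 takes $\delta$ small. If the competing model may depend on $\theta$, as in the usual definition of identifiability, strong interventions can be hidden too.

**Proposition 3.** *Let $s=2$ and $n=k+1$, and suppose $\theta_{d,i}(1)\in[1/4,3/4]$ under $\pi$. There is $c>0$, depending only on $\pi$, with the following property for every fixed $\delta\in(0,1)$. If $D\le e^{ck}$, then with probability tending to one as $k\to\infty$, for almost every $F$ the model $\mathcal M_1(F,\delta)$ has the same $D$ laws as some $\mathcal M_0(F')$, and both models are complete and T-faithful.*

**Remark 2.** The exponential cost arises because all noises change at once. If an experimenter can change one noise at a time, even without knowing its target, Proposition 2 applies directly with $k(s-1)+1$ environments.

## 5 Comparison with previous work

The closest work is Yang et al. (2024). The noise-change model, T-faithfulness, the two-phase design and the set $\mathbf K_G$ come from there. Jaber et al. (2020), Mooij et al. (2020) and Varici et al. (2022) allow latent confounders without invertibility. Their invariance-based candidate sets cannot exclude any $Y_j$ in $\mathcal M_0(F)$, because $N_i\to X_i\leftarrow L_i\to Y_j$ is an inducing path. Theorem 3 shows that no procedure does better there with $s^k$ environments. Theorem 2 shows that slightly more environments exclude every $Y_j$. More recently, Rahman et al. (2026) study root causes under confounding from two distributions using constraints beyond CI, and Hou et al. (2026) study latent variables with single-target interventions.

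Results with few environments restrict the mixing. Hyvärinen and Morioka (2016) assume invertibility, and Khemakhem et al. (2020) allow additive observation noise of known law. Montagna and Locatello (2026) need three environments in a setting that reduces to nonlinear independent component analysis (ICA). Lee et al. (2026) need logarithmically many in linear models. For a linear model with binarized outputs, Hyttinen et al. (2022) assess the required number by experiments and a parameter count. Allman et al. (2009) identify finite latent variables through conditionally independent measurements, which we do not assume. We know of no earlier threshold for an arbitrary injective channel.

Several ideas in the proofs are borrowed:

- Specializing the points is a standard method in interpolation problems for varieties (Landesman and Patel, 2016).
- Adding one generic point to pass from finitely many solutions to one is familiar from tensor identifiability (Casarotti and Mella, 2023).
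- Lemma 3 is a form of a classical result on linear maps that preserve product tensors (Westwick, 1967).
- Letting a variable decode an upstream noise from its parent and a confounder goes back to Pearl (1995).
- Proposition 3 uses the Bhattacharyya bound for random codes (Gallager, 1968).

## 6 Conclusions

The advantage of LIT over invariance testing survives without invertible mixing, but the number of random environments grows from $k+1$ to $(1+o(1))s^k$. For continuous noises and unrestricted mechanisms there is no finite bound. Algorithm 1 solves a polynomial system, and we make no claim about its running time or sample complexity. Two questions remain open: whether the exponent can be reduced for sparsely confounded graphs, and whether a completeness condition restores a finite bound for continuous noises.

## A Proofs

The coordinates of $v$ are linearly independent polynomials on $H$. So $v(p)$ lies in a given proper subspace only for a null set of $p$. By induction on the columns,
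$$\operatorname{rank}M(\theta)=\min(D,R)\quad\text{for almost every }\theta.\tag{2}$$
The *$i$-th marginal* of a tensor is the vector obtained by summing over all indices except the $i$-th. We write $a[i\leftarrow w]$ for $a$ with its $i$-th coordinate replaced by $w$.

### A.1 Proof of Proposition 1

In case (a), the measures $\Lambda_a$ are mutually singular.

In case (b), number the targets in topological order. Then $(X_1,\dots,X_{j-1},f_j)$ does not depend on $N_j,\dots,N_k$. We show by induction on $j$ that the laws of $(X_1,\dots,X_j)$ given $(N_1,\dots,N_j)$ are linearly independent. The case $j=0$ is trivial.

Let $\varphi_b(u,t)$ be the characteristic function of $((X_1,\dots,X_{j-1}),f_j)$ given $(N_1,\dots,N_{j-1})=b$. A linear relation among the laws gives
$$\sum_b\Big(\sum_{w\in\mathbb Z_s}c(b,w)e^{\mathrm i t h_j(w)}\Big)\varphi_b(u,t)=0\quad\text{for all }u,t.$$
By induction the functions $\varphi_b(\cdot,0)$ are linearly independent, so some determinant of their values is nonzero. By continuity, the $\varphi_b(\cdot,t)$ are linearly independent for small $t$. Each inner sum therefore vanishes for small $t$. The numbers $h_j(w)$ are distinct, so $c=0$. ∎

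### A.2 Proof of Theorem 1(a)

For $p\in H$, let $T_p$ be the span of the tensors obtained from $v(p)$ by replacing one factor with an arbitrary vector. A linear map $A:E\to E$ is *tangent at $p$* if $Av(p)\in T_p$. It is *local* if $A=\sum_iA_i$, where $A_i$ acts on the $i$-th factor alone. Local maps are tangent everywhere. A list of points is *rigid* if every map tangent at all of them is local.

**Lemma 1.** *There is a rigid list of $D_0=R+m+3$ points whose tensors span $E$.*

*Proof.* Choose positive probability vectors $r_0,\dots,r_s\in\mathbb R^s$, any $s$ of which are linearly independent. Let $p^0=(r_0,\dots,r_0)$, and let $p^{i,t}$ be $p^0$ with its $i$-th factor replaced by $r_t$. The *basic list* consists of

- the $R$ tuples of point masses, whose tensors are the standard basis of $E$;
- the point $p^0$;
- the $m$ points $p^{i,t}$ with $1\le t\le s-1$.

Let $A$ be tangent on the basic list.

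*Step 1: the form of $A$.* Tangency at the point masses gives $A_{ab}=0$ whenever $a,b\in\mathbb Z_s^k$ differ in more than one coordinate. So for positive $p$,
$$\frac{(Av(p))(a)}{v(p)(a)}=A_{aa}+\sum_if_i^{p_i}(a),\qquad f_i^r(a)=\sum_{w\ne a_i}A_{a,a[i\leftarrow w]}\frac{r(w)}{r(a_i)}.\tag{3}$$
Call a function of $a$ *additive* if it is a sum of functions of single coordinates. Tangency at a positive $p$ means that (3) is additive. Subtracting (3) at $p^0$ from (3) at $p^{i,t}$ shows that
$$f_i^{r_t}-f_i^{r_0}\ \text{is additive whenever $A$ is tangent at }p^{i,t}.\tag{4}$$

*Step 2: adding the $k$ points $p^{i,s}$ makes the list rigid.* Suppose (4) holds for all $t\le s$. Fix $i$ and two values $z,z'$ of the coordinates other than $i$. Let $B$ be the $s\times s$ matrix with zero diagonal and off-diagonal entries
$$B_{uw}=A_{(u,z),(w,z)}-A_{(u,z'),(w,z')}.$$
Then $f_i^r(u,z)-f_i^r(u,z')=(Br)(u)/r(u)$. By (4), the quantity
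$$\frac{(Br_t)(u)}{r_t(u)}-\frac{(Br_0)(u)}{r_0(u)}$$
does not depend on $u$. Hence $r_0,\dots,r_s$ are all eigenvectors of $B-\operatorname{diag}\big((Br_0)(u)/r_0(u)\big)$. Any $s$ of them form a basis, so this matrix is scalar. Thus $B$ is diagonal, and so $B=0$.

Consequently $A_{a,a[i\leftarrow w]}$ depends only on $(i,a_i,w)$ when $w\neq a_i$. By (3) at $p^0$, the diagonal $A_{aa}$ is additive. So $A$ is local.

*Step 3: the basic list alone leaves only pairwise terms.* Fix $i$ and $a_i=u$. The vectors $r_t/r_t(u)$, $0\le t\le s-1$, are linearly independent and have $u$-th coordinate one. So the square matrix
$$\Big(\frac{r_t(w)}{r_t(u)}-\frac{r_0(w)}{r_0(u)}\Big)_{1\le t\le s-1,\ w\ne u}$$
is invertible. By (4), each $A_{a,a[i\leftarrow w]}$ with $w\ne u$ is then additive in the coordinates other than $i$. By (3) at $p^0$, the diagonal $A_{aa}$ is a sum of functions of two coordinates. Therefore $A=\sum_{i<j}A^{ij}$, where $A^{ij}$ acts on factors $i$ and $j$ alone.

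*Step 4: two more points remove the pairwise terms.* Suppose such a sum is tangent at $p$. Sum $Av(p)$ over all indices except $i$ and $j$. This operation maps $T_p$ into the two-factor space $T_{(p_i,p_j)}$. Every term other than $A^{ij}$ leaves factor $i$ or factor $j$ untouched, so its contribution also lies in $T_{(p_i,p_j)}$. Hence $A^{ij}$ is tangent at $(p_i,p_j)$.

For two factors, tangency of a map $C$ at $(p_1,p_2)$ is the equation
$$\big[(I-p_1\mathbf 1^\top)\otimes(I-p_2\mathbf 1^\top)\big]\,C\,(p_1\otimes p_2)=0.$$
It is linear in $C$, its coefficients are polynomial in $p$, and all local maps solve it. Rigidity of the two-factor basic list together with two further points is thus a maximal-rank condition. It is Zariski open in those two points, and by Step 2 it holds for some choice of them.

We can therefore choose $q,q'\in H$ such that it holds for $(q_i,q_j)$ and $(q'_i,q'_j)$ for all $i<j$. The basic list projects onto the two-factor basic list. So if $A$ is also tangent at $q$ and $q'$, every $A^{ij}$ is local, and so is $A$. ∎

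Let $H_{\mathbb C}$ be the complexification of $H$. Let $\Gamma$ be the group of $k$-tuples of invertible complex $s\times s$ matrices with all column sums equal to one. It is irreducible of dimension $sm$ and acts on $H_{\mathbb C}$ factor by factor.

**Lemma 2.** *For almost every $\theta\in H^{D_0}$, the set of $\theta'\in H_{\mathbb C}^{D_0}$ with $\ker M(\theta')=\ker M(\theta)$ is a finite union of $\Gamma$-orbits.*

*Proof.* Let $U\subseteq H_{\mathbb C}^{D_0}$ be the Zariski open set where $M$ has rank $R$. Let $\Phi$ send $\theta\in U$ to the row space of $M(\theta)$, a point of a Grassmannian. The map $\Phi$ is $\Gamma$-invariant. The action on $U$ is free, because for each $i$ the vectors $\theta_{d,i}$ span $\mathbb C^s$.

Let $\theta$ be the list from Lemma 1, and let $\dot\theta$ be a real vector in the kernel of $d\Phi_\theta$. The corresponding derivative of $M$ has the form $\dot M=AM$ for some matrix $A$. Column $d$ of $\dot M$ lies in $T_{\theta_d}$, so $A=\sum_iA_i$ is local.

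The columns of $\dot M$ have sum zero, so $\mathbf 1^\top A=0$. That is, $\sum_i(\mathbf 1^\top A_i)(a_i)=0$ for all $a$. Hence each $A_i$ has a constant column sum $c_i$, with $\sum_ic_i=0$. Replacing $A_i$ by $A_i-c_iI$, we may assume that all column sums vanish. Taking $i$-th marginals now gives $\dot\theta_{d,i}=A_i\theta_{d,i}$. The kernel thus has dimension at most $ks(s-1)=sm$. The differential is real, so the same bound holds over $\mathbb C$.

It follows that the closure of $\Phi(U)$ has dimension at least $\dim U-sm$. We use the fibre dimension theorem (Shafarevich, 2013, Section I.6.3): for a dominant morphism of irreducible varieties, the fibres over a dense open set have dimension equal to the difference of the two dimensions. So, for $\theta$ outside a proper algebraic subset, the fibre through $\theta$ has dimension at most $sm$. The real points of that subset form a null set.

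Each orbit in such a fibre is an irreducible constructible set of dimension $sm$. It therefore contains a dense open subset of one of the finitely many components of the fibre. Two disjoint orbits cannot do so for the same component. ∎

Let $S=v(H_{\mathbb C})$. A tensor lies in $S$ exactly when it has sum one and equals the product of its marginals, so $S$ is an algebraic set.

**Lemma 3.** *Let $g$ be a real invertible map of $E$ with $gv(p)\in S$ for all $p\in H$. There are a permutation $\sigma$ and affine maps $u_i$ such that $gv(p)=u_1(p_{\sigma(1)})\otimes\cdots\otimes u_k(p_{\sigma(k)})$.*

*Proof.* Let $u_i(p)$ be the $i$-th marginal of $gv(p)$, so that $gv(p)=\bigotimes_iu_i(p)$. Let $e_{ij}$ be the largest degree in $p_j$ of a nonzero entry of $u_i$, using affine coordinates on $H$. For fixed $j$, multiply entries that attain these degrees. The product is an entry of $gv(p)$ of degree $\sum_ie_{ij}$ in $p_j$, so $\sum_ie_{ij}\le1$. Thus each $p_j$ occurs in at most one $u_i$, and it occurs affinely.

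No $u_i$ is constant, since the tensors $gv(p)$ span $E$. There are $k$ maps $u_i$ and $k$ vectors $p_j$, so each $u_i$ depends on exactly one $p_j$. ∎

We now prove part (a). Let $D\ge D_0+1$. Fix the first $D_0$ points so that their tensors span $E$ and Lemma 2 applies. Choose one representative of each of the finitely many orbits. Each has the same row space, so it is obtained from $v(\theta_1),\dots,v(\theta_{D_0})$ by an invertible map. Call these maps $g_1,\dots,g_J$.

For each $j$, the algebraic set $\{p\in H:g_jv(p)\in S\}$ is either null or all of $H$. For almost every $\theta_{D_0+1}$, therefore,
$$g_jv(\theta_{D_0+1})\in S\quad\Longrightarrow\quad g_jv(H)\subseteq S\qquad(j=1,\dots,J).\tag{5}$$

Now let $\theta'\in H^D$ satisfy $\ker M(\theta')=\ker M(\theta)$. Then $M(\theta')=gM(\theta)$ for a real invertible $g$. The first $D_0$ columns show that $g=(\gamma_1\otimes\cdots\otimes\gamma_k)g_j$ for some $\gamma\in\Gamma$ and some $j$. The group $\Gamma$ preserves $S$, so column $D_0+1$ and (5) give $gv(H)\subseteq S$. The set of $\theta$ for which this conclusion can fail is semialgebraic, hence measurable, and it is null by Fubini's theorem.

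By Lemma 3, $\theta'_{d,i}=u_i(\theta_{d,\sigma(i)})$. Given $\mathbf d\in[D]^k$, put $e_i=d_{\sigma(i)}$. Then $v(\theta'_{\mathbf e})=gv(\theta_{\mathbf d})$. So $M(\theta')c=v(\theta'_{\mathbf e})$ implies $M(\theta)c=v(\theta_{\mathbf d})$. Applying $\Lambda$ gives $Q_{\mathbf e}=P_{\mathbf d}$. ∎

### A.3 Proof of Theorem 1(b)

The row space of $M(\theta)$ contains the all-ones vector. The $R$-dimensional subspaces of $\mathbb R^D$ that contain this vector form a manifold of dimension $(R-1)(D-R)$. Near almost every $\theta$ the row-space map has constant rank. Since $R-1\ge m$ and $D-R\le m$, its fibre there is a manifold of dimension at least
$$Dm-(R-1)(D-R)=Rm-(D-R)(R-1-m)\ge m(m+1)>sm.$$
The last inequality uses $k\ge2$.

Consider the configurations $\theta'_{d,i}=\gamma_i\theta_{d,\sigma(i)}$, where $\sigma$ is a permutation and each $\gamma_i$ has unit column sums. They form finitely many affine spaces of dimension at most $sm$. So the fibre contains positive $\theta'$, arbitrarily close to $\theta$, that are not of this form.

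Write $M(\theta')=gM(\theta)$. The map $g$ is close to the identity and preserves coordinate sums. Hence $\Lambda'=\Lambda g^{-1}$ is an injective, strictly positive stochastic matrix. It is realized by a model in which the noises and one latent variable are parents of every observed variable. It satisfies $\Lambda'v(\theta'_d)=P_d$.

Suppose the hybrid laws agreed under a permutation $\sigma$. By injectivity, $v(\theta'_{\mathbf e})=gv(\theta_{\mathbf d})$ whenever $e_i=d_{\sigma(i)}$ for all $i$. Fix all entries of $\mathbf d$ except $d_{\sigma(i)}=d$, and take the $i$-th marginal. This gives $\theta'_{d,i}=\gamma_i\theta_{d,\sigma(i)}$ for a sum-preserving linear map $\gamma_i$, a contradiction. ∎

### A.4 Proofs of Proposition 2 and Theorem 2

Let $\mu_w$ be the law of $(X,\mathbf Z)$ given $N_i=w$ in environment 1. The independence in Proposition 2 holds exactly when some kernel $\kappa$ satisfies
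$$\mu(dx,dz)=\kappa(dx\mid z)\,\mu(dz)$$
for every $\mu=\mu_w$. For fixed $\kappa$, this equation is linear in $\mu$. The law of $(X,\mathbf Z)$ under $P^{i,d}$ is $\sum_w\theta_{d,i}(w)\mu_w$, and these laws have the same span as the $\mu_w$. This proves Proposition 2.

For Theorem 2, completeness and (2) give $\rho=\min(D,s^k)$ almost surely. The algorithm passes line 2 only if $\rho<D$, in which case it has found the true $k$. So it returns $\mathbf O$ when $D<R+m+4$ and continues otherwise.

If it continues, line 3 gives the hybrid laws up to relabelling the noises. This is Theorem 1(a) for $k\ge2$ and is trivial for $k\le1$. By Proposition 2 and T-faithfulness, line 4 gives the correct d-separations. Those with $\mathbf Z=\emptyset$ determine the sets $\mathbf I_X$. The output is therefore $\mathbf K_G$, which contains $\mathbf T_{\mathbf O}$. ∎

### A.5 Proof of Theorem 3

**Completeness.** The matrix $P(x\mid a)$ is a tensor power of $(I+\mathbf 1\mathbf 1^\top)/(s+1)$, so it is invertible. Hence $\mathcal M_0(F)$ is complete.

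For $\mathcal M_j(F,\delta)$, take a linear relation with coefficients $c(a,a_0)$, where $a_0$ is the value of $N_0$. The marginal of $\mathbf X$ gives $\sum_{a_0}c(a,a_0)=0$ for every $a$. In the marginal of $(\mathbf X,Y_j)$, the terms with factor $1-\delta$ then cancel. This leaves $\delta\sum_ac(a,y_j)P(x\mid a)=0$, so $c=0$.

**T-faithfulness.** Fix positive noise laws and $\delta$. D-separation implies independence by the Markov property. Conversely, each CI statement is the vanishing of certain $2\times2$ minors of the joint probability table, and these are polynomials in $F$. For each d-connected pair it therefore suffices to give one table in the closure of $\mathcal F$ that makes the pair dependent.

Every $Y_l$ is a sink, so the d-connections are exactly those listed below. Here $1\le i\le k$, and the last two rows concern $\mathcal M_j$ only. Unspecified coordinates of $\mathbf Y'$ are independent and uniform.

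| Pair | d-connected given $\mathbf Z$ | Choice of $F$ |
|---|---|---|
| $N_i,\ X_i$ | always | none specified |
| $N_i,\ Y_l$ | always | $Y_l'=N_i$ |
| $N_i,\ X_h$ with $h\ne i$ | if some $Y_l\in\mathbf Z$ | $Y'_l=N_i+X_h$ |
| $N_0,\ Y_j$ | always | none specified |
| $N_0,\ V$ with $V\in\mathbf O\setminus\{Y_j\}$ | if $Y_j\in\mathbf Z$ | $Y_j'=V$ |

In rows 1, 2 and 4, the noise has full support given $\mathbf Z$, and the observed variable is an exact or noisy copy of it. In rows 3 and 5, the pair is independent with full support given all of $\mathbf Z$ except the named $Y$-variable. Conditioning on that variable being $y$ multiplies the joint table entrywise by, respectively,
$$c_1\mathbb 1[N_i+X_h=y]+c_2\quad(c_1>0,\ c_2\ge0),\qquad(1-\delta)\mathbb 1[V=y]+\delta\,\mathbb 1[N_0=y].$$
Both matrices have rank at least two, so the pair is dependent.

Thus, for each positive $\theta$, almost every $F$ is T-faithful. By Fubini's theorem, for each $\delta$ the models $\mathcal M_0(F)$ and $\mathcal M_j(F,\delta)$ are admissible for almost every $F$.

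**Indistinguishability.** Draw $F$ uniformly from $\mathcal F$, independently of the noise laws. The law of $\mathbf X$ is the same in all the models and depends only on $\theta$. In $\mathcal M_0(F)$, the rest of the data is the array
$$t_d(y\mid x)=\sum_aw_{d,x}(a)F(y\mid x,a),\qquad w_{d,x}(a)\propto P(x\mid a)\,v(\theta_d)(a),\tag{6}$$
where $w_{d,x}$ is the posterior law of $\mathbf N$ given $\mathbf X=x$.

We have $D\le R$ and $P(x\mid a)>0$. So by (2), almost surely $w_{1,x},\dots,w_{D,x}$ are linearly independent for every $x$. Hence (6) maps the affine hull of $\mathcal F$ *onto* the affine space $\mathcal T$ of all arrays with $\sum_yt_d(y\mid x)=1$. Given the noise laws, $t$ therefore has a density on $\mathcal T$.

In $\mathcal M_j(F,\delta)$, the corresponding array is $\Psi_\delta(t)$, where
$$\Psi_\delta(t)_d(y\mid x)=(1-\delta)\,t_d(y\mid x)+\delta\,\theta_{d,0}(y_j)\sum_{u\in\mathbb Z_s}t_d(y[j\leftarrow u]\mid x).$$
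This is an affine map of $\mathcal T$ that tends to the identity as $\delta\to0$. The image of a fixed density under such maps converges to that density in $L^1$. This is clear for continuous compactly supported densities and follows in general by approximation.

Now average over the noise laws, using dominated convergence. The total variation distance between the distributions of the procedure's input under $\mathcal M_0$ and $\mathcal M_j$ tends to zero as $\delta\to0$.

Under $\mathcal M_j$, soundness gives $\Pr(Y_j\in\mathbf K)\ge1-\alpha$ for every $\delta$. Letting $\delta\to0$ gives the same bound under $\mathcal M_0$, for every $j$. Soundness also gives $\Pr(X_i\in\mathbf K)\ge1-\alpha$ under $\mathcal M_0$. So the average of $\mathbb E|\mathbf K|$ over $F$ is at least $(1-\alpha)n$, and some admissible $\mathcal M_0(F)$ attains this bound. ∎

### A.6 Proof of Corollary 1

Take $k=2$ and $s\ge2$ with $s^2\ge D$. Choose $\phi:\mathbb R\to\mathbb Z_s$ such that $\phi(q(N_i))$ takes every value with positive probability, and let $\theta(\lambda)$ be its law.

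The coordinates of $\theta(\lambda)$ are analytic, and they are linearly independent. Indeed, let $\mu$ be the image of $Q(u)\,du$ under $q$. A relation with coefficients $c_w$ says that the signed measure $c_{\phi(z)}\mu(dz)$ has zero Laplace transform on an interval. That measure is then zero, so $c=0$. It follows that the coordinates of $\theta(\lambda_1)\otimes\theta(\lambda_2)$ are linearly independent analytic functions, and (2) holds almost surely.

Use the models of Section 4 with $\phi(q(N_i))$ in place of $N_i$, for $i=0,1,2$. The observed variables depend on the noises only through these values, so the CI statements are unchanged. Each intervention changes the conditional law of its target, because $\theta(\lambda)\ne\theta(\lambda')$ almost surely. Section A.5 used the density $\pi$ only to obtain positivity and (2), so its argument applies. ∎

### A.7 Proof of Proposition 3

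The posterior $w_{d,x}$ in (6) is a product over $i$. For fixed $x_i$, its $i$-th factor is an injective function of $\theta_{d,i}$. Let $b(\theta_{d,i},\theta_{e,i})$ be the maximum over $x_i$ of the Bhattacharyya coefficient $\sum_u\sqrt{w(u)w'(u)}$ between the $i$-th factors of $w_{d,x}$ and $w_{e,x}$. For $d\ne e$ we have $b<1$ almost surely, so $\beta=\mathbb E\,b<1$.

Put $c=\frac13\log(1/\beta)$ and
$$\eta=\sum_{d\ne e}\prod_{i=1}^kb(\theta_{d,i},\theta_{e,i}).$$
Then $\mathbb E\eta\le D^2\beta^k\le\beta^{k/3}$, so $\eta\to0$ in probability.

Let $\hat d_x(a)$ maximize $w_{d,x}(a)$ over $d$, and let $C_x(d,e)=w_{d,x}(\hat d_x=e)$. For $e\ne d$,
$$C_x(d,e)\le\sum_a\sqrt{w_{d,x}(a)w_{e,x}(a)}\le\prod_ib(\theta_{d,i},\theta_{e,i}).$$
Hence $\|C_x-I\|_\infty\le2\eta$ for all $x$ simultaneously. With probability tending to one, every $C_x$ is therefore invertible and satisfies $\|C_x^{-1}-I\|_\infty<\delta/4$. Fix noise laws for which this holds.

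In $\mathcal M_1(F,\delta)$, the vector $\tau_x=(P_d(Y_1=1\mid x))_{d\in[D]}$ lies in $[\delta/4,1-\delta/4]^D$. So $z_x=C_x^{-1}\tau_x$ lies in $(0,1)^D$. The table $F'(1\mid x,a)=z_x(\hat d_x(a))$ belongs to $\mathcal F$. Under $\mathcal M_0(F')$ it gives the conditional probabilities $C_xz_x=\tau_x$, so the two models have the same laws.

It remains to arrange T-faithfulness. By Section A.5, both models are complete and the unfaithful tables form a null set. The affine map (6) is onto, because each $C_x$ is invertible. By Fubini's theorem, for almost every $\tau$ the unfaithful tables are null within the fibre over $\tau$. The affine map $F\mapsto\tau$ is also onto, since $\delta<1$, so almost every $F$ gives such a $\tau$. Its fibre meets the open set $\mathcal F$ at $F'$, and hence contains a T-faithful table. ∎
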